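\documentclass[a4paper,11pt]{amsart}
\usepackage{amssymb}
\usepackage[margin=1in]{geometry}
\newcommand{\C}{\mathbb C}
\newcommand{\E}{\mathbb E}
\newcommand{\U}{\mathcal U}
\newcommand{\cL}{\mathcal L}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\id}{id}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}

\begin{document}

\title[Bell states and adapted inputs]{Asymptotic optimality of Bell states for conjugate random channels among inputs prepared with few forward calls}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $\Phi$ be the quantum channel defined by a Haar unitary $U$, with fixed output dimension $k$, environment dimension $n\to\infty$ and input dimension $\sim tkn$, where $0<t<1$. Collins, Fukuda and Nechita showed that the Bell state gives the least limiting output entropy for $\Phi\otimes\bar\Phi$ in a class of inputs independent of $U$, and they proposed to build better inputs from $U$ itself. We count the calls to $U$ and $\bar U$, without inverses, that are used to prepare the input. For $o(n)$ parallel calls, or $o(n^{2/3})$ sequential calls, we determine the set of limiting outputs of every fixed product $\Phi^{\otimes r}\otimes\bar\Phi^{\otimes s}$. Among these inputs the Bell state remains optimal for $\Phi\otimes\bar\Phi$, for all $k$ and $t$. The parallel bound is sharp, as our description of the outputs fails with $\varepsilon n$ calls. With $O(n)$ calls the Bell state is beaten: in parallel if $k=2$ or $t\le k^{-3}$, and sequentially in all cases.
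\end{abstract}

\maketitle

\section{Introduction}

\subsection{Background}
The minimum output entropy of a quantum channel is $S_{\min}(\Phi)=\min_\rho S(\Phi(\rho))$, where $S$ is the von Neumann entropy. Its additivity for all channels is equivalent to that of the Holevo capacity \cite{Shor}. Hastings \cite{Hastings} disproved both by finding random channels with
\[
S_{\min}(\Phi\otimes\bar\Phi)<S_{\min}(\Phi)+S_{\min}(\bar\Phi).
\]
For Haar random channels with fixed output dimension, the limit of the right hand side is known \cite{BCN}. The left hand side is estimated by evaluating the product on a Bell state. This idea is due to Hayden and Winter \cite{HW}. The resulting output was computed in \cite{CN}, and the same input appears in recent counterexamples such as \cite{LLNW}.

Collins, Fukuda and Nechita \cite{CFN} asked whether another input does better. They proved that the Bell state is asymptotically optimal among deterministic inputs satisfying two regularity conditions. Similar results followed for random unitary channels \cite{CFN2} and for tensor powers of $\Phi\otimes\bar\Phi$ \cite{FN}. In these theorems the input is fixed before the channel is drawn. Section 6.2 of \cite{CFN} proposes \emph{adapted} inputs, made from copies of the unitary $U$ that defines the channel, and leaves their analysis open.

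We study how much adaptation the optimality theorem can tolerate. An input may be prepared by any quantum circuit, with unlimited memory and computation, that uses the gates $U$ and $\bar U$. We call these uses \emph{forward calls} and count only them. The output dimension $k\ge2$ is fixed, the environment dimension $n$ grows, and the input dimension is $\sim tkn$ with $t\in(0,1)$ fixed.

Suppose that the circuit makes $o(n)$ calls in parallel, or $o(n^{2/3})$ calls in sequence. Theorem \ref{thm:main} then gives all limiting outputs of $\Phi^{\otimes r}\otimes\bar\Phi^{\otimes s}$, for fixed $r,s$. They are mixtures of states of one kind: some pairs $(\Phi,\bar\Phi)$ give the Bell output, and the other channels act as depolarizing channels on an arbitrary joint state. The depolarizing part is what adaptation adds. It is never as good as the Bell output, so Bell states stay optimal among these inputs (Theorem \ref{thm:bell}).

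Theorem \ref{thm:sharp} shows where this ends. For every $k,t$ and $\varepsilon>0$, the description fails with $\varepsilon n$ parallel calls. The Bell state is beaten with $O(n)$ parallel calls if $k=2$ or $t\le k^{-3}$. For all $k,t$ it is beaten with $O(n)$ sequential calls, or with four calls if inverses are allowed. We do not close the gap between $n^{2/3}$ and $n$ for sequential circuits.

We treat an adapted input as a vector-valued function on the unitary group and expand it by the Peter--Weyl theorem. This is the exact form \cite{Harrow,GY,FLMNW} of the recording method of Zhandry \cite{Zhandry} and of Ma and Huang \cite{MH}. The approximate form in \cite{MH} has error $O(q^2/n)$ after $q$ calls, which is too large in our range. The main idea is to compare the degree of a function under $\U(kn)$ with its degree under the unitary group $\U(n)$ of the environment. Forward calls separate these two degrees very slowly. When the degrees agree, the output obeys a Wick formula. The sequential estimate is summed over calls as in Zhandry's collision bound.

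Section \ref{sec:review} collects the facts that we need. Section \ref{sec:forward} compares the two degrees. Section \ref{sec:main} determines the outputs and their least entropy, and Section \ref{sec:sharp} constructs the better inputs.

\section{Review on random quantum channels and unitary representations}\label{sec:review}

\subsection{Random quantum channels}
Fix $k\ge2$ and $t\in(0,1)$. Put $N=kn$, and let $d=d_n$ satisfy $d/N\to t$. Let $U$ be Haar distributed on $\U(N)$. Write $Q$ for the projection onto the coordinate subspace $\C^d\subset\C^N=\C^k\otimes\C^n$, and $V$ for the restriction of $U$ to $\C^d$. Our channel is
\[
\Phi:M_d\to M_k,\qquad \Phi(\rho)=\Tr_{\C^n}[V\rho V^*].
\]
It is denoted $\Phi^C$ in \cite{CFN}. Replacing $U$ by $\bar U$ gives $\bar\Phi$.

We identify $X\in M_k$ with $X\otimes I_n$, and write $\tr$ for normalized traces. The projection onto the Bell vector $m^{-1/2}\sum_i|i\rangle|i\rangle\in\C^m\otimes\C^m$ is $\omega^m$. The $k^2$ Weyl unitaries $w_g$ form an orthogonal basis of $M_k$, with $w_0=I$. They satisfy $\sum_gw_gXw_g^*=k\Tr(X)I$ and $\omega^k=k^{-2}\sum_gw_g\otimes\bar w_g$.

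\subsection{The Bell output and the depolarizing channel}
Set
\[
Z_B=t\,\omega^k+(1-t)\frac{I}{k^2},\qquad \Delta(X)=tX+(1-t)\tr(X)I .
\]
Then $Z_B$ is the Choi state of the depolarizing channel $\Delta$. The projection $VV^*$ is asymptotically free from $M_k$, with mixed moments converging in probability \cite[Section 4.3]{HP}. Hence
\[
\tfrac Nd\tr(VV^*XVV^*Y^T)\to t\tr(XY^T)+(1-t)\tr X\tr Y .
\]
This is the Bell state phenomenon of \cite{CN}:
\begin{equation}\label{eq:bell}
(\Phi\otimes\bar\Phi)(\omega^d)\to Z_B\quad\text{in probability}.
\end{equation}

Let $h_m(x)$ be the entropy of the probability vector $(x+\frac{1-x}m,\frac{1-x}m,\dots,\frac{1-x}m)$ of length $m$. It is strictly decreasing on $[0,1]$. A state on $\C^m$ with an eigenvalue at least $x+\frac{1-x}m$ has entropy at most $h_m(x)$. We have $S(Z_B)=h_{k^2}(t)$, and King's theorem \cite{King} gives
\begin{equation}\label{eq:king}
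S_{\min}(\Delta^{\otimes l})=l\,h_k(t)\qquad(l\ge1).
\end{equation}

\subsection{Representations of the unitary group}
The irreducible representations $V_\lambda$ of $\U(m)$ are indexed by non-increasing $\lambda\in\mathbb Z^m$. The \emph{degree} of $V_\lambda$ is $|\lambda|=\sum_i|\lambda_i|$. Its \emph{bidegree} is $(|\lambda^+|,|\lambda^-|)$, where $\lambda^\pm$ are the positive and negative parts. A vector in a representation has degree $p$ if it lies in the sum of the components of degree $p$.

The weights of $V_\lambda$ lie in the convex hull of the permutations of $\lambda$, so they have $\ell^1$ norm at most $|\lambda|$. Therefore restriction from $\U(N)$ to $\U(d)$, or to $I_k\otimes\U(n)$, does not increase degrees.

Let $\tau$ be the defining representation or its conjugate. The components of $V_\lambda\otimes\tau$ are the $V_\mu$ with $\mu$ obtained by raising, respectively lowering, one coordinate of $\lambda$ by one. Thus $|\mu|=|\lambda|\pm1$.

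Write $d\pi$ for the derived representation of $\pi$, and $e_{uv}$ for matrix units. The Casimir operator $C_\pi=\sum_{u,v}d\pi(e_{uv})d\pi(e_{vu})$ acts on $V_\lambda$ by $c(\lambda)=\sum_i\lambda_i(\lambda_i+m+1-2i)$. For $\mu$ as above,
\begin{equation}\label{eq:cas}
\bigl|c(\mu)-c(\lambda)-m(|\mu|-|\lambda|)\bigr|\le2|\lambda| .
\end{equation}
Indeed, raising $\lambda_i$ adds $m+2(\lambda_i-i+1)$ to $c$. If $\lambda_i\ge0$, then $\lambda_i$ and $i-1$ lie in $[0,|\lambda|]$. If $\lambda_i<0$, then $-\lambda_i$ and $m-i+1$ do. The case of lowering follows by conjugation.

Given $\pi$, the \emph{lower projection} $P$ of $(\pi,\tau)$ projects onto the part of the tensor product where the degree for $\pi\otimes\tau$ is smaller than the degree for $\pi\otimes1$. We approximate it by
\begin{equation}\label{eq:T}
T=-\frac1m\sum_{u,v}d\pi(e_{uv})\otimes d\tau(e_{vu})=\frac1{2m}\bigl(C_\pi+m-C_{\pi\otimes\tau}\bigr).
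\end{equation}

\begin{lemma}\label{lem:T}
If all components of $\pi$ have degree at most $p$, then $\|T-P\|\le p/m$. If $\omega^m$ acts on the space of $\tau$ and on a further copy of $\C^m$, then $\|P\omega^m\|^2\le2p/m$.
\end{lemma}

\begin{proof}
The first bound is \eqref{eq:cas}. For the second, note that $\omega^mT\omega^m=\pm m^{-2}d\pi(I)\otimes\omega^m$ and $\|d\pi(I)\|\le p$.
\end{proof}

\subsection{Traceless tensors}
On $(\C^m)^{\otimes a}\otimes(\overline{\C^m})^{\otimes b}$, let $c_{ij}$ contract the $i$-th plain factor with the $j$-th conjugate factor, so that $c_{ij}c_{ij}^*=m$. A tensor killed by all $c_{ij}$ is \emph{traceless}. The decomposition of these spaces is classical \cite{Koike}. We include a proof in order to have the spectral gap.

\begin{lemma}\label{lem:gap}
Let $m\ge4(a+b)$. The traceless tensors are exactly those of degree $a+b$, and they contain every irreducible representation of bidegree $(a,b)$. The nonzero eigenvalues of $G=\sum_{i,j}c_{ij}^*c_{ij}$ are at least $m/2$.
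\end{lemma}

\begin{proof}
The space is a sum of products $V_\alpha\otimes V_\beta$ with $\alpha\ge0$, $|\alpha|=a$, $\beta\le0$ and $|\beta|=b$, and all such products occur. The supports of $\alpha$ and $\beta$ are disjoint. On a component $V_\nu$ of such a product, $G$ acts by
\[
\tfrac12\bigl(c(\alpha)+c(\beta)-c(\nu)\bigr)=\tfrac12\bigl(c(\alpha+\beta)-c(\nu)\bigr).
\]
Now $\nu$ is $\alpha$ plus a weight of $V_\beta$, and also $\beta$ plus a weight of $V_\alpha$. So $\beta\le\nu\le\alpha$ coordinatewise, and $\sum_i\nu_i=a-b$. Hence $\nu$ comes from $\alpha+\beta$ by removing the same number $l$ of boxes from each of its two Young diagrams.

The component $\nu=\alpha+\beta$, with $l=0$, always occurs, and $G$ vanishes on it. If $l\ge1$, remove the boxes one at a time. By \eqref{eq:cas}, the eigenvalue is at least $l(m-2(a+b))\ge m/2$.
\end{proof}

\section{What distinguishes forward calls}\label{sec:forward}

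\subsection{Prepared inputs}

\begin{definition}
A \emph{preparation with $(q,\bar q)$ calls} is a circuit that starts from a fixed state, applies $U$ a total of $q$ times and $\bar U$ a total of $\bar q$ times, and returns a state $\rho(U)$. The calls may be controlled by other registers. All other operations are arbitrary channels, independent of $U$, on spaces of any finite dimension. The preparation is \emph{parallel} if all calls act simultaneously on distinct registers. A general preparation is also called \emph{sequential}.
\end{definition}

Replace the other operations by Stinespring isometries. The circuit then produces a purification $\psi(U)$ of $\rho(U)$. We regard $\psi$ as a unit vector in $\cL\otimes\mathcal H$, where $\cL=L^2(\U(N))$ and $\mathcal H$ holds the registers.

The group acts on $\cL$ by $L_gf(U)=f(g^{-1}U)$ and $R_gf(U)=f(Ug)$. By the Peter--Weyl theorem, these two actions give the same degree operator $D$. Let $D'$ be the degree operator for the restriction of $L$ to $I_k\otimes\U(n)$. Then $D$ and $D'$ commute, and $D'\le D$. We define
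\[
\Pi=\text{the orthogonal projection onto }\ker(D-D').
\]
For example, the entries of $U$ and of $\bar U$ lie in the range of $\Pi$. If $X\in M_k$ is traceless, the entries of $U^*XU$ have $D=2$ and $D'=0$, so they lie in the kernel of $\Pi$. One use of $U^*$ can produce such functions. We show that forward calls produce them only slowly.

A call is the unitary $W$ on $\cL\otimes\C^N$ given by $(W\psi)(U)=\tau(U)\psi(U)$, where $\tau(U)=U$ or $\bar U$. It satisfies
\begin{equation}\label{eq:inter}
(L_g\otimes\tau(g))\,W=W(L_g\otimes1),\qquad (R_g\otimes1)\,W=W(R_g\otimes\tau(g)).
\end{equation}
So $W$ changes each of $D$ and $D'$ by $\pm1$. Write $W=A+B$, where $A$ lowers $D$ and $B$ raises it. Both parts satisfy \eqref{eq:inter}.

Let $P^R$, $P^L$ and $P'$ be the lower projections for $R$, for $L$, and for $L$ restricted to $\U(n)$. The last one acts on $\cL\otimes\C^n$ and commutes with $M_k$. By \eqref{eq:inter},
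\begin{equation}\label{eq:AB}
A=WP^R,\qquad B=P^LB .
\end{equation}
Suppose that $\psi$ has $D=D'=p$. Then $A\psi$ has $D=p-1$, and $D'\le D$ forces $D'=p-1$. The vector $\Pi B\psi$ has $D'=p+1$. Both vectors have degree $p$ for the restriction of $L\otimes\tau$ to $\U(n)$. Therefore
\begin{equation}\label{eq:APi}
A\Pi=\Pi A\Pi,\qquad P'A\Pi=0,\qquad P'\Pi B\Pi=\Pi B\Pi .
\end{equation}

\subsection{The two degrees stay close}
The projection $\Pi$ makes sense in any representation of $\U(N)$. The next lemma controls $B$.

\begin{lemma}\label{lem:leak}
Let $V_\mu$ be an irreducible representation of $\U(N)$ of bidegree $(a,b)$, with $a+b\le n/4$. Suppose that $\phi\in V_\mu\otimes\C^N$ has degree $a+b-1$ both for $\U(N)$ and for $\U(n)$. Then
\[
\|((1-\Pi)\otimes1)\phi\|^2\le\frac{4a}{n^2}\|\phi\|^2 .
\]
The same holds in $V_\mu\otimes\overline{\C^N}$, with $4b/n^2$ on the right.
\end{lemma}

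\begin{proof}
The second statement is the conjugate of the first. On $(\C^N)^{\otimes a}\otimes(\overline{\C^N})^{\otimes b}$, consider the full contractions $c_{ij}$ and the partial contractions $c'_{ij}$, which contract only the $\C^n$ parts. Let $\Pi_N\ge\Pi_n$ project onto their respective common kernels. By Lemma \ref{lem:gap} we can embed $V_\mu$ in the range of $\Pi_N$, and $\Pi$ is then the restriction of $\Pi_n$.

Give the extra factor $\C^N$ the label $0$. By its degree, $\phi$ is orthogonal to the traceless tensors of type $(a+1,b)$. These are the vectors in the range of $\Pi_N\otimes1$ killed by all $c_{0j}$. It follows that
\[
\phi=(\Pi_N\otimes1)y,\qquad y=\sum_{j=1}^bc_{0j}^*x_j ,
\]
for some tensors $x_j$ of type $(a,b-1)$. All the maps here commute with $\U(n)$. We may therefore replace each $x_j$ by its component of $\U(n)$-degree $a+b-1$. By Lemma \ref{lem:gap}, all partial contractions of $x_j$ then vanish.

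We have $c_{0j}c_{0j}^*=N$, while $c_{0j}c_{0l}^*$ only relabels a factor when $j\ne l$. So
\[
\|y\|^2\ge(N-b)\sum_j\|x_j\|^2\ge\frac N2\sum_j\|x_j\|^2 .
\]
For $1\le i\le a$ and $l\neq j$, the map $c'_{ij}$ commutes with $c_{0l}^*$ and kills $x_l$. Hence $c'_{ij}y=c'_{ij}c_{0j}^*x_j$. The map $c'_{ij}c_{0j}^*$ relabels one factor $\C^n$ and inserts a vector of norm $\sqrt k$ in two factors $\C^k$. Thus $\|c'_{ij}y\|^2=k\|x_j\|^2$. The spectral gap of Lemma \ref{lem:gap} gives
\[
\|((1-\Pi_n)\otimes1)y\|^2\le\frac2n\sum_{i,j}\|c'_{ij}y\|^2=\frac{2ak}n\sum_j\|x_j\|^2\le\frac{4a}{n^2}\|y\|^2 .
\]
Finally, $(\Pi\otimes1)\phi=(\Pi_n\otimes1)y$ and $\|y\|\ge\|\phi\|$. So $\|(\Pi\otimes1)\phi\|^2\ge(1-4a/n^2)\|\phi\|^2$.
\end{proof}

\begin{proposition}\label{prop:close}
Let $\psi$ be the purified state of a preparation with $(q,\bar q)$ calls, where $q+\bar q\le n/4$. Then
\[
\|(1-\Pi)\psi\|\le\frac2n\bigl(q\sqrt{\bar q}+\bar q\sqrt q\bigr).
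\]
If the preparation is parallel, then $\|(1-\Pi)\psi\|\le 2\sqrt{q\bar q}/n$.
\end{proposition}

\begin{proof}
Under $L$, the entries of $U$ transform by the conjugate representation, and those of $\bar U$ by the defining one. So at all times only bidegrees $(a,b)$ with $a\le\bar q$ and $b\le q$ occur.

Consider a call to $U$, applied to the part $\xi$ of the current state that lies in the range of $\Pi$. By \eqref{eq:APi}, $(1-\Pi)W\xi=(1-\Pi)B\xi$. Split $\cL$, together with the idle registers, into an orthogonal sum of irreducible $L$-modules $V_\mu$. By \eqref{eq:inter}, each component of $B\xi$ satisfies the hypothesis of Lemma \ref{lem:leak}. Therefore
\begin{equation}\label{eq:step}
\|(1-\Pi)W\xi\|\le\frac{2\sqrt{\bar q}}n\|\xi\| .
\end{equation}
For a call to $\bar U$, replace $\bar q$ by $q$. A controlled call is the direct sum of a call and the identity, so it obeys the same bound. The other operations commute with $\Pi$, and the initial state lies in its range. The triangle inequality gives the first claim.

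In the parallel case we may ignore the final isometry. Then $\psi(U)=\pi(U)\psi_0$ for a unitary representation $\pi$. Since $L_g\psi=\pi(g)^{-1}\psi$, the reduced state on $\cL$ commutes with $L$. Thus $\|\Pi\psi\|^2$ is an average of the normalized traces $\theta(\mu)$ of $\Pi$ on the $V_\mu$ that occur.

Let $\mu$ have bidegree $(a,b)$. If $b=0$, then $\theta(\mu)=1$. Otherwise choose $V_\lambda\subset V_\mu\otimes\C^N$ of bidegree $(a,b-1)$. By Schur's lemma, the maximally mixed state of $V_\lambda$ has maximally mixed marginal on $V_\mu$. Applying Lemma \ref{lem:leak} to an orthonormal basis of the range of $\Pi$ in $V_\lambda$ gives $\theta(\mu)\ge(1-4a/n^2)\theta(\lambda)$. By induction, $\theta(\mu)\ge1-4ab/n^2$.
\end{proof}

\section{Adapted inputs for $U\otimes\bar U$ and for longer products}\label{sec:main}

Fix $r,s\ge0$ with $r+s\ge1$. For each $n$, take a preparation of a state $\rho_n(U)$ on $(\C^d)^{\otimes(r+s)}$. We study the random matrix
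\[
Z_n=(\Phi^{\otimes r}\otimes\bar\Phi^{\otimes s})(\rho_n(U)).
\]

\subsection{Inputs prepared with few calls}
Either of the following conditions will be sufficient.

\smallskip\noindent
{\bf Assumption 1:} the preparations are parallel and $q+\bar q=o(n)$.

\smallskip\noindent
{\bf Assumption 2:} $q(1+\sqrt{\bar q})+\bar q(1+\sqrt q)=o(n)$.

\smallskip\noindent
Assumption 2 holds if $q+\bar q=o(n^{2/3})$. It also holds if $q=o(n)$ and $\bar q$ is bounded.

Number the tensor factors, or \emph{sites}, from $1$ to $r+s$. A \emph{matching} $M$ is a set, possibly empty, of disjoint pairs $(i,j)$ with $i\le r<j$. Let $M^c$ be the set of unmatched sites. Define the compact convex set
\[
K_{r,s}=\operatorname{conv}\bigl\{Z_B^{\otimes M}\otimes\Delta^{\otimes M^c}(\sigma):\ M\text{ a matching},\ \sigma\text{ a state on }(\C^k)^{\otimes M^c}\bigr\}.
\]

\begin{theorem}\label{thm:main}
Under Assumption 1 or 2, the distance from $Z_n$ to $K_{r,s}$ tends to $0$ in probability. If moreover $s=0$ and $\bar q=0$, then $Z_n\to I/k^r$ in probability.

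Conversely, every point of $K_{r,s}$ is the limit in probability of $Z_n$ for some parallel preparations, whose number of calls may be taken to diverge arbitrarily slowly.
\end{theorem}

\begin{proof}
Steps 1 to 3 prove an operator inequality on the range of $\Pi$. Step 4 deduces convergence in probability, and Step 5 proves the converse.

\medskip
{\bf Step 1: commutation relations.}
We work on $\cL\otimes(\C^N)^{\otimes(r+s)}$. Let $W_i=A_i+B_i$ be the call on site $i$, to $U$ if $i\le r$ and to $\bar U$ otherwise. For sites of opposite types, $\omega^N_{ij}$, $\omega^n_{ij}$ and $\omega^d_{ij}$ are the Bell projections on the whole sites, on their $\C^n$ parts, and on their subspaces $\C^d$. For sites of the same type, we set all three equal to zero.

Write $Y\approx Y'$ if $\|(Y-Y')1_{\{D\le p_n\}}\|\to0$ for every sequence $p_n=o(n)$. All operators below shift $D$ by a bounded amount and are uniformly bounded on such subspaces. So $\approx$ is compatible with sums, products and adjoints. The proof of \eqref{eq:step} shows that $W_i\Pi\approx\Pi W_i\Pi$ and $B_i\Pi\approx\Pi B_i\Pi$.

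For $X\in M_k$ acting on site $i$, put
\[
\Theta_i(X)=A_i^*XA_i .
\]
This operator preserves $D$. By \eqref{eq:inter} it also commutes with $L_g$ for $g\in\U(n)$. Hence it commutes with $\Pi$.

We claim that, for $i\neq j$:
\begin{enumerate}
\item[(a)] $\Pi W_i^*XW_i\Pi\approx\Theta_i(X)\Pi$ if $\tr X=0$;
\item[(b)] $\omega^n_{ij}W_jA_i\Pi\approx0$;
\item[(c)] $A_iW_j\approx W_jA_i+\omega^N_{ij}$;
\item[(d)] $A_i\Theta_j(Y)\Pi\approx\Theta_j(Y)A_i\Pi$ and $[\Theta_i(X),\Theta_j(Y)]\Pi\approx0$, for all $X,Y\in M_k$;
\item[(e)] $Q_iA_i^*A_iQ_i\approx tP_i^d$ for a projection $P^d_i\le Q_i$ commuting with $L$, and $A_i\omega^d_{ij}\approx0$.
\end{enumerate}
Let $T^R,T^L,T'$ be the operators \eqref{eq:T} that approximate $P^R,P^L,P'$ by Lemma \ref{lem:T}.

\emph{Proof of} (a). The two terms mixing $A$ and $B$ are $\approx0$ by \eqref{eq:APi}, because $P'$ commutes with $X$. It remains to show that $P^LXP^L\approx0$. Definition \eqref{eq:T} gives $T'=kI_k\otimes\Tr_{\C^k}T^L=\sum_gw_gT^Lw_g^*$, so
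\begin{equation}\label{eq:twirl}
P'\approx\sum_gw_gP^Lw_g^* .
\end{equation}
Consequently,
\[
\sum_{g\ne0}(P^Lw_gP^L)(P^Lw_gP^L)^*\approx P^L(P'-1)P^L\le0 .
\]
All these operators commute with $D$, so $P^Lw_gP^L\approx0$ for $g\ne0$. These $w_g$ span the traceless matrices.

\emph{Proof of} (b). Lemma \ref{lem:T} gives $\omega^n_{ij}P'_j\approx0$. By \eqref{eq:twirl} and positivity, $\omega^n_{ij}P_j^L\approx0$, and so $\omega^n_{ij}B_j\approx0$. The Bell vector of $\C^n\otimes\C^n$ is fixed by $g\otimes\bar g$. Hence $\omega^n_{ij}A_jA_i$ commutes with $L_g$ for $g\in\U(n)$. It thus preserves $D'$ while lowering $D$ by two. Since $D'\le D$, it vanishes on the range of $\Pi$.

\emph{Proof of} (c). Differentiating the second identity of \eqref{eq:inter} gives
\[
T_i^RW_j=W_j(T_i^R+\Sigma_{ij}),\qquad \Sigma_{ij}=-\frac1N\sum_{u,v}d\tau_j(e_{uv})\,d\tau_i(e_{vu}).
\]
For opposite types, $\Sigma_{ij}=\omega^N_{ij}$. For equal types, $\Sigma_{ij}$ is $-1/N$ times the flip. Multiply on the left by $W_i$, and use $A_i\approx W_iT_i^R$ and $W_iW_j\omega^N_{ij}=\omega^N_{ij}$.

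\emph{Proof of} (d). The same identity gives $T_i^RW_j^*=W_j^*T_i^R-\Sigma_{ij}W_j^*$. As $\omega^N_{ij}W_j^*=\omega^N_{ij}W_i$, we get $[A_i,W_j^*]\approx-W_i\omega^N_{ij}W_i$. The parts of $[W_i,W_j]=0$ and $[W_i,W_j^*]=0$ that lower $D$ by two are $[A_i,A_j]=0$ and $[A_i,B_j^*]=0$. With $Y$ on site $j$, it follows from (b) that
\[
[A_i,\Theta_j(Y)]\Pi=[A_i,W_j^*]\,YA_j\Pi\approx-W_i\,\omega^N_{ij}\,Y\,\omega^n_{ij}W_iA_j\Pi\approx0 .
\]
In particular $\Theta_i(X)\Theta_j(Y)\Pi\approx A_i^*A_j^*(X\otimes Y)A_jA_i\Pi$. This expression is symmetric in $(i,X)$ and $(j,Y)$.

\emph{Proof of} (e). Let $P^d$ and $T^d$ belong to the restriction of $R$ to $\U(d)$. Then $QT^RQ=\frac dNT^d$, and $A^*A=P^R$ by \eqref{eq:AB}. Both claims follow from Lemma \ref{lem:T}.

\medskip
{\bf Step 2: a Wick formula.}
Let $J$ be a set of sites, with a traceless $X_i\in M_k$ on each $i\in J$. Put $W_J=\prod_{i\in J}W_i$, $X_J=\prod_{i\in J}X_i$ and $O_J=W_J^*X_JW_J$. We prove by induction on $|J|$ that
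\begin{equation}\label{eq:wick}
\Pi O_J\Pi\approx\sum_{M\text{ within }J}\ \prod_{(i,j)\in M}\tr(X_iX_j^T)\,\omega^N_{ij}\prod_{l\in J\cap M^c}\Theta_l(X_l)\ \Pi .
\end{equation}
This is trivial for $J=\emptyset$. Otherwise fix $i\in J$, and let $J'=J\setminus\{i\}$. Since $W_{J'}\Pi\approx\Pi W_{J'}\Pi$, relation (a) gives $\Pi O_J\Pi\approx Y^*X_JY$, where $Y=A_iW_{J'}\Pi$. By (c),
\[
Y\approx Y_0+\sum_{j\in J'}Y_j,\qquad Y_0=W_{J'}A_i\Pi,\qquad Y_j=\omega^N_{ij}W_{J'\setminus\{j\}}\Pi .
\]
The projection $\omega^n_{ij}$ commutes with $X_J$, and $\omega^n_{ij}Y_j=Y_j$. Moreover $\omega^n_{ij}Y_0\approx0$ by (b), and $\|\omega^n_{ij}\omega^n_{il}\|\le1/n$ for $l\ne j$. So all cross terms in $Y^*X_JY$ are $\approx0$. Using $A_i\Pi=\Pi A_i\Pi$, we obtain
\[
\Pi O_J\Pi\approx\Pi A_i^*X_i(\Pi O_{J'}\Pi)A_i\Pi+\sum_{j\in J'}\tr(X_iX_j^T)\,\omega^N_{ij}\,\Pi O_{J'\setminus\{j\}}\Pi .
\]
Insert the induction hypothesis, and move $A_i$ past the $\Theta_l$ using (d). The first term gives the matchings that leave $i$ unmatched, and the sum gives the others. This proves \eqref{eq:wick}.

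\medskip
{\bf Step 3: positivity.}
Fix $p_n=o(n)$, and let $\mathcal K_n$ be the range of $\Pi\,1_{\{D\le p_n\}}\prod_iQ_i$. Let $\mathfrak A$ be the $C^*$-algebra of bounded sequences of operators on $\mathcal K_n$, modulo the sequences tending to $0$ in norm. For $H\in M_k^{\otimes(r+s)}$, let $O(H)\in\mathfrak A$ be the compression to $\mathcal K_n$ of multiplication by the function $U\mapsto(\Phi^{\otimes r}\otimes\bar\Phi^{\otimes s})^*(H)$. Define
\[
\Lambda_l(X)=t^{-1}Q_l\Theta_l(X)Q_l+\tr(X)(Q_l-P^d_l).
\]
These operators and the $\omega^d_{ij}$ preserve $\mathcal K_n$. The following statements hold exactly in $\mathfrak A$.
\begin{itemize}
\item The $\Lambda_l$ are unital completely positive maps with mutually commuting ranges, by (d) and (e).
\item The projections $\omega^d_{ij}$ commute. Those of distinct pairs with a common site are orthogonal, since their product has norm at most $1/d$.
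\item If $l\in\{i,j\}$ and $\tr X=0$, then $\Lambda_l(X)\omega^d_{ij}=\omega^d_{ij}\Lambda_l(X)=0$, by (e). Thus every $\omega^d_{ij}$ commutes with the range of every $\Lambda_l$.
\end{itemize}
Following the decomposition used for deterministic inputs in \cite[Section 3]{FN}, set
\[
f_M=\prod_{(i,j)\in M}\omega^d_{ij}\prod_{(i,j)\notin M}(1-\omega^d_{ij}),
\]
where the products run over pairs with $i\le r<j$. As $M$ runs over matchings, the $f_M$ are orthogonal projections with sum $1$.

The product map $\Lambda_{M^c}=\prod_{l\in M^c}\Lambda_l$ on $M_k^{\otimes M^c}$ is unital and completely positive, because its Choi matrix is a product of commuting positive elements. We claim that
\begin{equation}\label{eq:decomp}
O(H)=\sum_M\Lambda_{M^c}(H_M)f_M,\qquad H_M=\Delta^{\otimes M^c}\bigl(\Tr_M[Z_B^{\otimes M}H]\bigr),
\end{equation}
where $\Tr_M$ traces out the matched sites.

By linearity it suffices to take $H=X_J$. Compressing \eqref{eq:wick} replaces $\omega^N_{ij}$ by $t\omega^d_{ij}$, and $\Theta_l(X_l)$ by $t\Lambda_l(X_l)$. Multiply the result by $f_M$. If a pair of $M$ has exactly one site in $J$, every term vanishes. Otherwise only one term can survive, that of the pairs of $M$ lying within $J$. This agrees with \eqref{eq:decomp}, since for traceless $X,Y$,
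\[
\Delta(X)=tX,\qquad\Tr[Z_B(X\otimes Y)]=t\tr(XY^T),\qquad\Tr[Z_B(X\otimes I)]=\Tr[Z_B(I\otimes Y)]=0 .
\]

Now let $H$ be Hermitian, and let $\beta_M(H)$ be the largest eigenvalue of $H_M$. Since $\Delta$ is self-adjoint, $\max_M\beta_M(H)$ equals $\beta(H):=\max_{Z\in K_{r,s}}\Tr(HZ)$. So \eqref{eq:decomp} gives
\begin{equation}\label{eq:ineq}
O(H)\le\sum_M\beta_M(H)f_M\le\beta(H).
\end{equation}
In other words, these inequalities hold on $\mathcal K_n$ up to $o(1)$ in norm. They are unaffected by tensoring with an ancilla of any size.

\medskip
{\bf Step 4: convergence in probability.}
Let $0\le H\le I$ and $F(U)=\Tr(HZ_n)$. Let $\psi$ be the purified input. Let $\chi(U)$ be obtained from $\psi(U)$ by making the $r+s$ calls $W_i$ and then applying $H^{1/2}$. Then $\|\chi(U)\|^2=F(U)$. For fixed $j\ge0$, put
\[
\xi(U)=\psi(U)\otimes\chi(U)^{\otimes j}.
\]
The state $\psi(U)^{\otimes(j+1)}$ comes from a preparation satisfying the same assumption as $\psi$. The vector $\xi$ is obtained from it by a bounded number of calls and an operator of norm at most one that is independent of $U$. So $\xi$ has degree $o(n)$. Proposition \ref{prop:close} and $W\Pi\approx\Pi W\Pi$ give $\|(1-\Pi)\xi\|\to0$.

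Apply \eqref{eq:ineq} to $\Pi\xi$, on the input registers of the first factor. We get
\[
\E F^{j+1}\le\beta(H)\,\E F^j+o(1).
\]
Hence $\limsup_n\E F^j\le\beta(H)^j$ for all $j$. Markov's inequality, with $j$ large, shows that $\mathbb P(F>\beta(H)+\delta)\to0$ for every $\delta>0$.

The states at distance at least $\varepsilon$ from $K_{r,s}$ form a compact set. It is covered by finitely many half-spaces $\{\Tr(HZ)>\beta(H)+\delta\}$ with $0\le H\le I$ and $\delta>0$. This proves the first assertion.

If $s=\bar q=0$, then $\xi$ is a polynomial in the entries of $U$ alone. So $\Pi\xi=\xi$ and $A_i\xi=0$. By \eqref{eq:wick}, $\langle\xi,O_J\xi\rangle\to0$ for $J\neq\emptyset$. The argument above then applies with $\tr H$ in place of $\beta(H)$, and gives $Z_n\to I/k^r$.

\medskip
{\bf Step 5: the converse.}
Preparations can be mixed, so it is enough to reach $Z_B^{\otimes M}\otimes\Delta^{\otimes M^c}(\sigma)$. Put $\omega^d$ on each matched pair. For each unmatched site, use one call to prepare a state on $\C^d\otimes\C^k$. Take $(\id\otimes\bar\Phi)(\omega^d)$ if the site carries $\Phi$, and $(\id\otimes\Phi)(\omega^d)$ otherwise.

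Prepare $\sigma$ as well. For each unmatched site, measure $\omega^k$ between this factor $\C^k$ and the corresponding factor of $\sigma$. Call the trial successful if all outcomes are positive.

These measurements commute with the channels applied later to the factors $\C^d$. By \eqref{eq:bell}, in the limit they teleport $\sigma$ through copies of $Z_B$, the Choi state of $\Delta$. So the success probability tends to $k^{-2|M^c|}$, and the output on success tends to $\Delta^{\otimes M^c}(\sigma)$. Run a diverging number of trials in parallel and keep the first success, or a fixed state if there is none.
\end{proof}

\subsection{Consequences of Theorem \ref{thm:main}}

\subsubsection*{Example 1: one channel.}
The set $K_{1,0}$ is the output set of $\Delta$. On inputs satisfying Assumption 1 or 2, a Haar random channel therefore has exactly the limiting outputs of a depolarizing channel.

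\subsubsection*{Example 2: identical channels.}
By \cite[Theorem 4.1]{CFN}, the output of $\Phi\otimes\Phi$ is asymptotically flat on well-behaved deterministic inputs. Theorem \ref{thm:main} extends this to every input prepared with $o(n)$ sequential calls to $U$ alone. The order $n$ is correct here. Indeed, $N-1$ calls to $U$ implement $\bar U$ up to a phase \cite{MSM}, and one trial of Step 5 gives an output that is not flat.

\medskip
We now extend the optimality theorems \cite[Theorem 3.4]{CFN} and \cite[Theorem 5.2]{FN} to adapted inputs.

\begin{theorem}\label{thm:bell}
Under Assumption 1 or 2, for every $\delta>0$, with probability tending to one,
\[
S(Z_n)\ge\min(r,s)\,h_{k^2}(t)+|r-s|\,h_k(t)-\delta .
\]
The bound with $\delta=0$ is attained in the limit within this class of inputs. When $r=s$, it is attained by a product of Bell states.

If $r=s=1$, one of the assumptions holds, and $S(Z_n)\to h_{k^2}(t)$ in probability, then $\|\rho_n(U)-\omega^d\|_1\to0$ in probability.
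\end{theorem}

\begin{proof}
By concavity and \eqref{eq:king}, the least entropy on $K_{r,s}$ is
\[
\min_M\bigl(|M|\,h_{k^2}(t)+|M^c|\,h_k(t)\bigr).
\]
Consider the mixture, with weights $t$ and $1-t$, of a point mass and the uniform law on $\{1,\dots,k\}^2$. It has entropy $h_{k^2}(t)$, its marginals have entropy $h_k(t)$, and it is not a product. So $h_{k^2}(t)<2h_k(t)$, and the minimum occurs at $|M|=\min(r,s)$. The bound and its attainment follow from Theorem \ref{thm:main} and \eqref{eq:bell}.

For $r=s=1$, the same strict inequality shows that $Z_B$ is the only minimizer in $K_{1,1}$. The hypothesis thus gives $Z_n\to Z_B$. For $H=\omega^k$, the empty and full matchings have
\[
\beta_0=t^2+\frac{1-t^2}{k^2}\ <\ \beta_1=t+\frac{1-t}{k^2}.
\]
By \eqref{eq:ineq} and Proposition \ref{prop:close},
\[
\E\Tr(\omega^kZ_n)\le\beta_0+(\beta_1-\beta_0)\,\E\Tr(\omega^d\rho_n)+o(1).
\]
The left side tends to $\beta_1$. Hence $\E\Tr(\omega^d\rho_n)\to1$, which gives the convergence in trace norm.
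\end{proof}

In particular, the limiting minimum output entropy over these inputs is strictly subadditive for $\Phi\otimes\bar\Phi$, for every $k\ge2$ and $t\in(0,1)$. The gap is exactly $2h_k(t)-h_{k^2}(t)$.

\section{Inputs prepared with linearly many calls}\label{sec:sharp}

\begin{theorem}\label{thm:sharp}
Fix $k\ge2$ and $t\in(0,1)$. In each statement below, the inequality holds with probability tending to one, for some $\delta>0$ independent of $n$.
\begin{enumerate}
\item For every $\varepsilon>0$, there are parallel preparations with at most $\varepsilon n$ calls such that $S(\Phi(\rho_n))\le h_k(t)-\delta$. In particular, the output stays away from $K_{1,0}$.
\item If $k=2$ or $t\le k^{-3}$, there are parallel preparations with $O(n)$ calls such that
\begin{equation}\label{eq:beat}
S\bigl((\Phi\otimes\bar\Phi)(\rho_n)\bigr)\le h_{k^2}(t)-\delta .
\end{equation}
\item For all $k$ and $t$, inequality \eqref{eq:beat} is achieved by a circuit using each of $U,\bar U,U^*,U^T$ once. It is also achieved by sequential preparations with $O(n)$ forward calls.
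\end{enumerate}
\end{theorem}

\begin{proof}
All limits in this proof are in probability. Put $\kappa=1/k$ and $E=|1\rangle\langle1|\otimes I_n$.

\medskip
{\bf Step 1: a parallel procedure.}
Fix a unit vector $v\in\C^d$ and a constant $\ell>0$. Let $u=Uv$ and $m=\lfloor\ell N\rfloor$. In parallel, prepare $m$ copies of $u$, and $m$ Bell vectors of $\C^d\otimes\C^d$ with $\bar V$ applied to the second factor.

On the copies of $u$, perform the covariant measurement for pure state estimation \cite{Hayashi}. Its outcome is a unit vector $\hat u$ with density proportional to $|\langle u,\hat u\rangle|^{2m}$. So $|\langle u,\hat u\rangle|^2$ has the law $\mathrm{Beta}(m+1,N-1)$ and tends to $\ell/(1+\ell)$. The component of $\hat u$ orthogonal to $u$ has uniform direction.

Let $x=\Gamma\hat u/\|\Gamma\hat u\|$, for a fixed matrix $\Gamma$ chosen below. On each of the other $m$ states, measure the projection onto $\bar x$ in the second factor. Each test succeeds with probability $\|V^*x\|^2/d$, and then leaves the first factor in the state $V^*x/\|V^*x\|$. Keep the first success. If there is none, use an input from Step 5 above whose output tends to $\Delta(|1\rangle\langle1|)$. This costs $o(n)$ further parallel calls.

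On success, the $(1,1)$ entry of the output is $\langle y,Ey\rangle/\|y\|^2$, where $y=VV^*x$. Given $u$ and $\hat u$, the operator $VV^*-uu^*$ is a uniformly distributed projection of rank $d-1$ in $u^\perp$. So for a unit vector $w\perp u$ depending only on $u$ and $\hat u$,
\begin{equation}\label{eq:proj}
VV^*w=tw+\sqrt{t(1-t)}\,z+o(1),
\end{equation}
where $z$ is a uniform unit vector orthogonal to $u$ and $w$. Both $\langle u,Eu\rangle$ and $\langle z,Ez\rangle$ tend to $\kappa$, while $\langle z,Eu\rangle$ and $\langle z,Ew\rangle$ tend to $0$. Also $\|V^*x\|^2\ge t-o(1)$, so the overall success probability is at least $1-e^{-\ell}-o(1)$. All these quantities are bounded, so their limits persist after averaging over $\hat u$ for fixed $U$.

\medskip
{\bf Step 2: proof of (1).}
Take $\ell=\varepsilon/(3k)$ and $\Gamma=E$. Choose the phase of $x$ so that $c=\langle u,x\rangle\ge0$. Then $c^2\to\kappa\ell/(1+\ell)>0$. By \eqref{eq:proj},
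\[
y=tx+(1-t)c\,u+\sqrt{t(1-t)(1-c^2)}\,z+o(1).
\]
Since $Ex=x$, we find
\[
\frac{\langle y,Ey\rangle}{\|y\|^2}=t+(1-t)\kappa+\frac{t(1-t)(1-\kappa)c^2}{t+(1-t)c^2}+o(1).
\]
On failure, the entry tends to $t+(1-t)\kappa$. The output therefore has an eigenvalue exceeding $t+(1-t)\kappa$ by a constant, which proves (1).

\medskip
{\bf Step 3: proof of (2).}
Take $\Gamma=\sqrt t\,I+(E-\kappa I)/\sqrt{\kappa(1-\kappa)}$. Then $\Gamma u=\sqrt t\,u+w+o(1)$, where $w\perp u$ is a unit vector with $\langle w,Ew\rangle\to1-\kappa$ and $\langle u,Ew\rangle\to\sqrt{\kappa(1-\kappa)}$. By \eqref{eq:proj},
\[
VV^*\Gamma u=\sqrt t\,\bigl(u+\sqrt t\,w+\sqrt{1-t}\,z\bigr)+o(1).
\]
After normalization, the expectation of $E$ in this vector tends to
\[
\kappa+\tfrac t2(1-2\kappa)+\sqrt{t\kappa(1-\kappa)}\ \ge\ \gamma:=\kappa+\sqrt{t\kappa(1-\kappa)} .
\]
For a large constant $\ell$, the vector $\hat u$ is as close as we wish to $u$, up to a phase, and the success probability is close to one. So for any $\gamma'<\gamma$, we can make the $(1,1)$ entry of the output exceed $\gamma'$.

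Do the same for $\bar\Phi$, exchanging $U$ and $\bar U$, and use the product input. Its output has an eigenvalue larger than $\gamma'^2$. It remains to check that $\gamma^2>t+(1-t)\kappa^2$. For $k=2$ this reads $(1+\sqrt t)^2>1+3t$, which is true. For $t\le\kappa^3$ it follows from
\[
\gamma^2>\kappa^2+2\kappa\sqrt{t\kappa(1-\kappa)}\ge\kappa^2+\sqrt{2t\kappa^3}>\kappa^2+t .
\]

\medskip
{\bf Step 4: proof of (3).}
Let $Y=(\Phi\otimes\bar\Phi)^*(\omega^k)$, a positive contraction, and let $m_j=\Tr(\omega^dY^j)$. Start from $\omega^d$. Apply $U\otimes\bar U$, measure $\omega^k$, apply $U^*\otimes U^T$, and measure $Q\otimes Q$. If either outcome is negative, return a new copy of $\omega^d$. The resulting state is
\[
\rho_n=Y\omega^dY+(1-m_2)\,\omega^d .
\]
Its output has overlap with $\omega^k$ equal to
\[
m_3+(1-m_2)m_1=m_1+\Tr\bigl[\omega^d(Y-m_1)^2(Y+m_1)\bigr]\ge m_1+m_1(m_2-m_1^2).
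\]
By \eqref{eq:bell}, $m_1\to t+(1-t)/k^2$. So it suffices to show that $m_2-m_1^2$ has a positive limit.

Put $p_g=w_gVV^*w_g^*$. The Weyl expansion of $\omega^k$ gives
\[
m_1=\frac N{dk^2}\sum_g\tr(p_0p_g),\qquad m_2=\frac N{dk^4}\sum_{g,g'}\tr(p_0p_gp_0p_{g'}).
\]
Since $VV^*$ is asymptotically free from $M_k$ and $w_g^*w_{g'}$ is traceless for $g\ne g'$, the $p_g$ are asymptotically free projections of trace $t$. Only the terms $g=g'\ne0$ contribute to the limit of $m_2-m_1^2$. For them, $\tr(p_0p_gp_0p_g)\to2t^3-t^4$. Hence
\[
m_2-m_1^2\to\frac{k^2-1}{k^4}\,t^2(1-t)>0 ,
\]
and \eqref{eq:beat} follows.

Finally, the circuit of \cite[Theorem 1 and Remark 2]{CMLZW} implements $U^*$ exactly and deterministically, up to a phase. When $\bar U$ is available as a gate, it uses each of $U$ and $\bar U$ at most $\lceil\pi/(2\arcsin(1/N))\rceil$ times. Exchanging the two gates implements $U^T$. Substituting these circuits gives a preparation with $O(n)$ forward calls.
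\end{proof}

\section{Discussion}

The optimality theorem of \cite{CFN} holds for inputs that depend on the channel, as long as they are prepared with few forward calls. No regularity of the input is needed. For parallel preparations, $o(n)$ is the exact range in which $K_{r,s}$ describes the outputs. Indeed, the one-site marginals of $K_{r,s}$ lie in $K_{1,0}$, so Theorem \ref{thm:sharp}(1) applies to every product.

Two thresholds remain undetermined. For sequential preparations, the number of calls needed to beat the Bell state lies between the orders $n^{2/3}$ and $n$. For parallel preparations it is of order $n$ when $k=2$ or $t\le k^{-3}$. For the other parameters we have proved only the lower bound, and the true order may be larger. We have also not computed $S_{\min}(\Phi\otimes\bar\Phi)$ over all inputs.

\end{document}
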